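# The Least-Time Law of Canonical Correlations and Latent Graph Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphical Fermat's principle of Lu and Liu postulates a measure of pairwise dependence that weakens along every geodesic of a graphical model. It has been justified for trees and for locally tree-like models with correlation decay. We prove that it holds for generic nonparametric pairwise models on every finite graph, however strong the interactions. Give length $s+1/2$ to an edge whose potential has Hölder smoothness $s$, and let $L(i,j)$ be the shortest-path distance. The $k$-th canonical correlation of $X_i$ and $X_j$ is always $O(k^{-L(i,j)})$. After an arbitrarily small random perturbation of the potentials, it is almost surely of exactly this order. One bivariate marginal therefore determines the distance between two nodes, even if all other nodes are hidden. Without genericity, no functional of the bivariate marginal satisfies the principle. For a common smoothness $s\ge1/2$, a rank-based estimator finds all graph distances up to $r$ among $d$ observed nodes from $O((\log d)^{r(s+1/2)+1/2})$ samples, and this order is optimal for non-integer $s$. As an application, we recover loopy latent graphs without correlation decay.

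## 1 Introduction

An undirected graphical model describes a random vector $\boldsymbol X=(X_v)_{v\in V}$ by a graph $G=(V,E)$ whose missing edges are conditional independences. Graph estimation asks for $G$ given independent copies of $\boldsymbol X$, or of an observed part of it.

The simplest estimators compute one number from each bivariate marginal and then work only with these numbers. This succeeds on trees, where mutual information decreases along paths (Chow and Liu, 1968; Liu et al., 2011). Log-determinant distances are even additive along paths, which allows hidden nodes to be reconstructed (Lake, 1994; Choi et al., 2011; Song et al., 2011). On loopy graphs, many indirect paths can together outweigh a direct edge. Bento and Montanari (2009) show that correlation thresholding then fails. Anandkumar and Valluvan (2013) restore approximate additivity by assuming large girth and correlation decay. Other methods allow strong interactions (Bresler et al., 2013; Bresler, 2015) or nonparametric densities (Kwon et al., 2026), but they use the joint law of many variables and assume that all nodes are observed.

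Lu and Liu (2015) isolate the property that a pairwise method needs. Their graphical Fermat's principle asks for a metric that increases strictly along geodesics, and they show that such a metric determines a triangle-free graph. Their examples are trees and locally tree-like discrete models with correlation decay. For loopy nonparametric models, the principle is an assumption of their theory.

In this paper, we prove the principle for generic nonparametric models and identify the metric. Let $\rho_k(i,j)$ be the $k$-th canonical correlation of $X_i$ and $X_j$, and let $s_e$ be the smoothness of the potential on edge $e$. Our main result is the *least-time law*

$$\rho_k(i,j)\asymp k^{-L(i,j)},\qquad L(i,j)=\min_{P:\,i\to j}\ \sum_{e\in P}\Big(s_e+\frac12\Big). \tag{1.1}$$

The upper bound holds for all Hölder potentials. The lower bound holds almost surely under an arbitrarily small rough perturbation of arbitrary potentials. Interaction strengths and parallel paths affect only the constants, and do not even contribute a logarithm.

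The law has three consequences. First, the decay exponent of $\rho_k(i,j)$ is exactly additive along shortest paths, with no condition on girth or correlation decay. Second, the exponent is a function of one bivariate marginal, so it measures paths that run through hidden nodes. Third, it can be estimated from the ranks of a polylogarithmic number of observations, and we determine the optimal power of the logarithm.

For a single edge, the upper bound in (1.1) is classical (Birman and Solomyak, 1977), and for a path it follows by composing operators. The new difficulty is the loops. We treat them by a multi-index Monte Carlo expansion, a device from numerical analysis (Haji-Ali et al., 2016), combined with a flow argument. Bounding ranks by cuts is familiar from tensor networks (Cui et al., 2016; Hastings, 2017), where the answer is a minimum cut. Here the trade-off between rank and size across scales produces a shortest path. Graph distance also appears as an exponent in an upper bound of Kwon et al. (2026), for a functional of the noise-smoothed joint density. Our notion of genericity follows smoothed analysis (Spielman and Teng, 2004) and the observation that a typical Hölder function is no smoother than its class requires (Giné and Nickl, 2010).

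### 1.1 Paper Organization

Section 2 states the least-time law and shows that genericity cannot be dropped. Section 3 gives the distance estimator and its optimal sample size. Section 4 applies it to latent graphs. The longer proofs are in the appendices.

## 2 Preliminaries and Notations

Let $G=(V,E)$ be a finite simple graph of maximum degree at most $\Delta$. We study densities

$$p(\boldsymbol x)\propto\exp\Big(\sum_{v\in V}f_v(x_v)+\sum_{e=(u,v)\in E}f_e(x_u,x_v)\Big),\qquad \boldsymbol x\in[0,1]^V, \tag{2.1}$$

with bounded measurable potentials. By the Hammersley–Clifford theorem, every positive continuous density that is Markov to a triangle-free graph has this form. We allow triangles as well. We write $\psi_e=e^{f_e}$, and $\operatorname{dist}(i,j)$ for the usual graph distance.

For a matrix or compact operator $A$, let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be its singular values, and let $\|A\|=\sigma_1(A)$. The quantity $\tau_k(A)=(\sum_{l>k}\sigma_l(A)^2)^{1/2}$ is the Hilbert–Schmidt distance from $A$ to the operators of rank at most $k$. We use the standard inequalities

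$$\sigma_{k+l-1}(A+A')\le\sigma_k(A)+\sigma_l(A'),\qquad \sigma_k(DAD')\le\|D\|\,\|D'\|\,\sigma_k(A).$$

A kernel is identified with its integral operator on Lebesgue $L^2$.

The *canonical correlations* $1=\rho_1(i,j)\ge\rho_2(i,j)\ge\cdots$ are the singular values of the map $g(X_j)\mapsto\mathbb E[g(X_j)\mid X_i]$ (Lancaster, 1958). Equivalently, they are the singular values of the kernel $p_{ij}(x,y)/\sqrt{p_i(x)p_j(y)}$. They are unchanged by invertible transformations of the individual variables.

If all potentials are bounded by $B$, the conditional density of $X_A$ given the other variables lies between $e^{-2B(\Delta+1)|A|}$ and its reciprocal. Hence so does the marginal density:

$$e^{-2B(\Delta+1)|A|}\le p_A\le e^{2B(\Delta+1)|A|}. \tag{2.2}$$

In particular, $\rho_k(i,j)$ and $\sigma_k(p_{ij})$ agree up to constant factors.

The Hölder space $C^s$ consists of the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. It carries the usual norm, which dominates the supremum norm. Each edge has an exponent $s_e$ in a finite set $\mathcal S\subset(0,\infty)$. We call $s_e+1/2$ the *length* of $e$. We define $L(i,j)$ by (1.1), with $L(i,j)=\infty$ if no path joins $i$ and $j$.

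**Assumption 2.1** (Smoothness). For all $v$ and $e$, $\|f_v\|_\infty\le B$ and $\|f_e\|_{C^{s_e}}\le B$.

The bound $B$ may be arbitrarily large. To describe genericity, fix a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)$, and put

$$\varphi_{m,a,b}(x,y)=\varphi(2^mx-a)\,\varphi(2^my-b),\qquad 0\le a,b<2^m .$$

**Assumption 2.2** (Roughness). The node potentials are fixed and the edge potentials are independent. There is $\gamma>0$ such that, for every $e$ and $m\ge0$, $f_e$ has the law of

$$g+2^{-ms_e}\sum_{a,b}\xi_{ab}\,\varphi_{m,a,b}.$$

Here the $\xi_{ab}$ are i.i.d., symmetric and independent of the bounded random function $g$, and $\mathbb P(|\xi_{ab}|<\gamma)\le1/10$. The laws of $g$ and $\xi_{ab}$ may depend on $e$ and $m$.

**Example 2.3** (Smoothed Potentials). Let $s_e$ be non-integer and let $f_e^0\in C^{s_e}$ be arbitrary. With independent uniform signs $\varepsilon_{e,m,a,b}$, put

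$$f_e=f^0_e+\gamma\sum_{m\ge0}2^{-ms_e}\sum_{a,b}\varepsilon_{e,m,a,b}\,\varphi_{m,a,b}.$$

The derivatives of order $t$ of level $m$ are $O(\gamma2^{m(t-s_e)})$, so the perturbation has $C^{s_e}$ norm $O(\gamma)$. Both assumptions hold, for any $\gamma>0$.

**Example 2.4** (Gaussian Process Potentials). Let $f_e-f_e^0$ be independent Matérn fields with spectral densities proportional to $(1+|\omega|^2)^{-s_e-1}$, where $f_e^0\in C^{s_e}$. Almost surely $f_e\in C^{s'}$ for all $s'<s_e$.

Assumption 2.2 also holds. The reproducing kernel Hilbert space of the field is $H^{s_e+1}(\mathbb R^2)$. For $h_{ab}=2^{-ms_e}\varphi_{m,a,b}$, disjointness of supports and interpolation between integer orders give $\|\sum c_{ab}h_{ab}\|^2\le C\sum c_{ab}^2$ in this space. Hence the covariance minus $C^{-1}\sum h_{ab}\otimes h_{ab}$ is again a covariance. This gives the required decomposition with $\xi_{ab}\sim N(0,1/C)$.

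Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $\Delta,B,\mathcal S,\gamma,\varphi$ and on the range $\Lambda$ or $r$ of distances considered. They never depend on the size of the graph.

### 2.1 The Least-Time Law and the Spectral Fermat Metric

**Definition 2.5** (Spectral Fermat Metric). For $i\ne j$, let

$$d_{ij}=\liminf_{k\to\infty}\frac{-\log\rho_k(i,j)}{\log k}.$$

As in the abstract of Lu and Liu (2015), we say that a family $\{d_{ij}\}$ *satisfies the graphical Fermat's principle* if $d_{uv}<d_{ij}$ whenever $u\ne v$ lie on a common geodesic from $i$ to $j$ and $\{u,v\}\neq\{i,j\}$.

**Theorem 2.6** (Least-Time Law).

(i) Under Assumption 2.1, for every $\Lambda\ge1$ there is $C$ such that

$$\rho_k(i,j)\le C\,k^{-\min\{L(i,j),\Lambda\}}\qquad\text{for all } k\ge1\text{ and } i\ne j.$$

(ii) Under Assumption 2.2, almost surely

$$\liminf_{k\to\infty}k^{L(i,j)}\rho_k(i,j)>0\qquad\text{whenever } i\ne j\text{ and } L(i,j)<\infty.$$

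The two parts are proved in Appendices A and B. The cutoff $\Lambda$ only serves to make $C$ independent of the graph. Taking $\Lambda\ge L(i,j)$ gives (1.1) when both assumptions hold.

**Corollary 2.7.** In Examples 2.3 and 2.4, statements (a)–(c) hold almost surely.

(a) $d_{ij}=L(i,j)$ for all $i\neq j$.

(b) If $s_e\equiv s$, then $d_{ij}=(s+1/2)\operatorname{dist}(i,j)$. In particular, the graphical Fermat's principle holds.

(c) For fixed $S\subset V\setminus\{i,j\}$ and $x_S$, the metric of the conditional law of $(X_i,X_j)$ given $X_S=x_S$ is the value of $L(i,j)$ in the graph with $S$ deleted.

Moreover, if no $s_e$ is an integer, (a) holds on a dense $G_\delta$ subset of $\prod_eC^{s_e}$.

*Proof.* Disconnected nodes are independent, so for them $d_{ij}=\infty$. For connected nodes, Theorem 2.6 gives (a). In Example 2.4 we apply part (i) with smaller exponents and let them increase to $s_e$. Statement (b) follows from (a).

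For (c), condition on the potentials of the edges meeting $S$. The conditional model has the form (2.1) on the remaining graph, with new bounded node potentials, so (a) applies.

Finally, $\rho_k(i,j)$ is continuous in the potentials. For a connected pair and $k_0\ge2$, the set on which $\rho_k(i,j)>k^{-L(i,j)}/\log k$ for some $k\ge k_0$ is therefore open. It is dense by Example 2.3 with $\gamma\to0$. Intersect these sets and apply part (i). □

Statement (c) makes the global Markov property quantitative: conditional independence is the case of infinite distance.

#### 2.1.1 Comparison to Other Pairwise Metrics

One might hope for a metric that needs no genericity. There is none.

**Proposition 2.8.** No functional $D$ of a bivariate law makes $\{D(p_{ij})\}$ satisfy the graphical Fermat's principle in every triangle-free model with analytic potentials.

*Proof.* Work on the circle $\mathbb R/\mathbb Z$, and let $\psi(u)=1+\frac12\cos2\pi u$. Put the kernel $\psi(x-y)$ on each edge of the complete bipartite graph with two hubs and $m$ leaves. The two hubs have density $g_m(x-y)$, where $g_m\propto(\psi*\psi)^m$. A hub and a leaf have density $h_m(x-y)$, where $h_m\propto\psi\cdot(\psi*g_{m-1})$. The principle requires $D(h_m)<D(g_m)$.

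As $m\to\infty$, $g_m$ concentrates at $0$, so each of its Fourier coefficients tends to $1$. The function $h_m$ is a trigonometric polynomial of degree two and tends to $\psi^2/\int\psi^2>0$. Hence, for large $m$, the trigonometric polynomial $k_m$ of degree two with $g_m*k_m=h_m$ exists and is positive. In the path model $g_m(x-y)k_m(y-z)$, the pair $(x,y)$ has law $g_m$ and the pair $(x,z)$ has law $h_m$. The principle now requires $D(g_m)<D(h_m)$, a contradiction. □

In the bipartite model, the mutual information of the hubs tends to infinity with $m$, while that of an edge stays bounded. So negative mutual information violates the principle for large $m$. By continuity it still does so after a small perturbation as in Example 2.3, which makes the spectral metric exact.

## 3 Method of Distance Estimation

We observe $n$ independent copies of $d$ of the variables. Any number of further nodes may be hidden. Probabilities in this section and the next refer to both the potentials and the sample.

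### 3.1 Distance Estimation Algorithm

The estimator reads one singular value from a contingency table. We take $n$ even.

---

**Algorithm 1** Spectral Fermat Metric Estimator

**Input:** The sample, a number of bins $K$, and a range $\Lambda\ge1$. Set $q=\lfloor K/(12\cdot9^{\Lambda})\rfloor$.

1. For each observed variable, form $K$ bins by cutting at the order statistics of ranks $\lfloor an/(2K)\rfloor$, $1\le a<K$, in the first half of the sample.
2. For each observed pair $(i,j)$, let $\widehat N$ be the $K\times K$ table of relative frequencies in the second half. Set $\widehat\rho_{ij}=\sigma_{2q}(K\widehat N)$.

**Output:** $\widehat\rho_{ij}$ and $\widehat d_{ij}=\min\{\Lambda,\,-\log\widehat\rho_{ij}/\log K\}$.

---

The algorithm uses only ranks. Its guarantees therefore persist when each variable is observed through an unknown strictly increasing transformation. For $n\ge K^3$ it takes $O(dn\log n+d^2n)$ operations, counting $O(K^3)$ for a singular value decomposition.

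### 3.2 Distance Estimation Consistency

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold, $K\ge C$ and $n\ge K^3$. There are constants $c_1,C_1>0$ such that, with probability at least $1-Cd^2e^{-cK^2}$, all observed pairs satisfy

$$\widehat\rho_{ij}\le C_1K^{-\min\{L(i,j),2\Lambda\}}+C_1\sqrt{K/n},$$

and all observed pairs with $L(i,j)\le\Lambda$ satisfy

$$\widehat\rho_{ij}\ge c_1K^{-L(i,j)}-C_1\sqrt{K/n}.$$

In particular, if $n\ge CK^{2\Lambda+1}$, then on this event $|\widehat d_{ij}-\min\{L(i,j),\Lambda\}|\le C/\log K$.

The proof is in Appendix C. The estimate $\widehat d_{ij}$ does not use the exponents $s_e$. When they are equal and known, graph distances can be recovered exactly.

**Corollary 3.2** (Exact Recovery). Suppose Assumptions 2.1 and 2.2 hold with $s_e\equiv s\ge1/2$. Put $\ell=s+1/2$ and fix $r\ge1$. The values $\min\{\operatorname{dist}(i,j),r+1\}$ of all observed pairs can be recovered with failure probability at most

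$$Cd^2\exp\big(-c\,n^{2/(2r\ell+1)}\big).$$

Thus $n\ge C(\log d)^{r\ell+1/2}$ samples suffice.

*Proof.* Take $\Lambda=r\ell$, and let $K$ be the largest integer with $K^3\le n$ and $C_1\sqrt{K/n}\le(c_1/4)K^{-\Lambda}$. We may assume that $n$ is large, and then $K\asymp n^{1/(2\Lambda+1)}$. On the event of Theorem 3.1, for $1\le t\le r$ we have $\widehat\rho_{ij}\ge(c_1/2)K^{-t\ell}$ if and only if $\operatorname{dist}(i,j)\le t$. □

This sample size is optimal, even among estimators that use the joint law of all observed variables and unlimited computation.

**Theorem 3.3** (Lower Bound). Fix $r\ge1$, $\gamma>0$ and a non-integer $s\ge1/2$. There are $B,c>0$ with the following property. If $n\le c(\log d)^{r\ell+1/2}$, then for every estimator there is a model as in Example 2.3, with $\Delta=2$ and $s_e\equiv s$ and satisfying Assumption 2.1, in which the estimator identifies the observed pairs at distance at most $r$ with probability at most $\exp(-\lfloor d/2\rfloor/\sqrt d)$.

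The proof is in Appendix D.

## 4 Graph Estimation with Latent Variables

Corollary 3.2 with $r=1$ recovers the edges between observed nodes of any graph. Larger values of $r$ recover the hidden part too, under depth and girth conditions of the kind used by Anandkumar and Valluvan (2013). Their method needs correlation decay and treats discrete variables. Ours allows any interaction strength and treats continuous variables with rough potentials.

**Theorem 4.1.** In the setting of Corollary 3.2, let $\delta\ge1$ be an integer. Suppose every hidden node has three paths to observed nodes that start with distinct edges and have at most $\delta$ edges each. Suppose also that the girth exceeds $16\delta+4$. Then $G$ can be recovered in polynomial time, up to the labels of its hidden nodes, with probability at least $1-1/d$ from $C(\log d)^{(4\delta+1)\ell+1/2}$ samples.

*Proof.* Apply Corollary 3.2 with $r=4\delta+1$. Since the girth exceeds $4r$, every ball of radius $r$ is a tree whose paths are the unique geodesics of $G$ between their endpoints.

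Call a triple $(a,b,c)$ of observed nodes *small* if its pairwise distances are at most $2\delta$. Repetitions are allowed. A small triple has a unique median $z$, the node common to its three geodesics. Every node of $G$ is such a median: use $(v,v,v)$ for an observed node, and the ends of the three paths for a hidden one. In a tree,

$$2\operatorname{dist}(a,z)=\operatorname{dist}(a,b)+\operatorname{dist}(a,c)-\operatorname{dist}(b,c),$$

$$\operatorname{dist}(x,z)=\max_{y\in\{a,b,c\}}\{\operatorname{dist}(x,y)-\operatorname{dist}(y,z)\}.$$

The second identity holds because $z$ lies on the path from $x$ to at least one of $a,b,c$.

Consider two small triples. If some distance between their members exceeds $r$, their medians are neither equal nor adjacent. Otherwise all six nodes lie in one ball of radius $r$ and all their distances are known. The first identity and two applications of the second then give the distance between the medians. We can thus decide which medians are equal and which are adjacent, and this determines $G$. □

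## 5 Conclusion

In generic nonparametric pairwise models, the decay exponent of the canonical correlations is a shortest-path distance. This proves the graphical Fermat's principle for such models on every graph, and gives a sample-optimal estimator of distances through hidden nodes. The law concerns generic potentials of finite smoothness. Its lower bound does not cover analytic potentials, and we have not treated interactions among three or more variables. The constants depend strongly on $B$, $\Delta$ and $r$, and we make no claim about performance at small sample sizes.

## A Proof of Theorem 2.6(i)

We write the marginal kernel as a sum of terms, bound the size and the rank of each term, and compare the two bounds through a flow.

### A.1 Reduction to a Bounded Network

Fix $i\neq j$ and put $\theta=\min\{L(i,j),\Lambda\}-1/2>0$. Let $U$ consist of the nodes other than $j$ at graph distance less than $2\Lambda$ from $i$. Let $U^\circ=U\setminus\{i\}$, let $\partial$ be the set of neighbors of $U$ outside $U$, and let $F$ be the set of edges meeting $U$. These sets have bounded size. If $\partial$ is empty, then $X_i$ and $X_j$ are independent and there is nothing to prove.

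Let $\mu_v$ be the probability measure proportional to $e^{f_v(x)}dx$, and define

$$M(x_i,x_\partial)=\int\prod_{e\in F}\psi_e\prod_{v\in U^\circ}\mu_v(dx_v).$$

The density of $(X_i,X_\partial)$ is $e^{f_i(x_i)}M(x_i,x_\partial)w(x_\partial)$ for some function $w$. The kernel $M$ is bounded above and below, so by (2.2) the same is true of $w$. By the Markov property, conditional expectation from $X_j$ to $X_i$ factors through $X_\partial$. Hence

$$\rho_k(i,j)\le C\sigma_k(M). \tag{A.1}$$

An *escape path* is a simple path from $i$ to $\partial$ with all interior nodes in $U^\circ$. It either ends at $j$ or has at least $2\Lambda$ edges. So its length is at least $\theta+1/2$.

### A.2 Expansion over Edges and Nodes

Approximate $\psi_e$ by its Taylor polynomial of degree $\lceil s_e\rceil-1$ on each dyadic square of side $2^{-a}$, and take successive differences. This gives

$$\psi_e=\sum_{a\ge0}\psi_{e,a},\qquad\|\psi_{e,a}\|_\infty\le C2^{-as_e},$$

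where $\psi_{e,a}$ is a polynomial of bounded degree on each dyadic square of side $2^{-a}$.

For each $v\in U^\circ$, independently draw an i.i.d. sequence from $\mu_v$. Let $\mu_v^{(b)}$ be the empirical measure of its first $2^b$ points. Put $\nu_{v,0}=\mu_v^{(0)}$ and $\nu_{v,b}=\mu_v^{(b)}-\mu_v^{(b-1)}$ for $b\ge1$. The signed measure $\nu_{v,b}$ has at most $2^b$ atoms, and

$$\mathbb E\Big(\int g\,d\nu_{v,b}\Big)^2\le2^{-b}\int g^2d\mu_v. \tag{A.2}$$

Indeed, for $b\ge1$ the left side equals $2^{-b}\operatorname{Var}_{\mu_v}(g)$.

For a vector $\alpha=((a_e)_{e\in F},(b_v)_{v\in U^\circ})$ of nonnegative integers, let

$$M_\alpha=\int\prod_{e\in F}\psi_{e,a_e}\prod_{v\in U^\circ}\nu_{v,b_v}(dx_v),\qquad \operatorname{cost}(\alpha)=\sum_es_ea_e+\frac12\sum_vb_v .$$

Applying (A.2) to one node at a time gives

$$\mathbb E\|M_\alpha\|_{\rm HS}\le C2^{-\operatorname{cost}(\alpha)}. \tag{A.3}$$

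The sum of $M_\alpha$ over $\|\alpha\|_\infty\le t$ is the kernel built from the level-$t$ Taylor approximations and the measures $\mu_v^{(t)}$. It tends to $M$ in mean square. Hence $M=\sum_\alpha M_\alpha$, with absolute convergence in expected Hilbert–Schmidt norm.

A *cut* is a partition $U\cup\partial=A\cup S\cup A'$ with $i\in A$ and $\partial\subset A'$. With the convention $\max\varnothing=0$, define

$$R(\alpha)=\min_{\text{cuts}}\Big\{\sum_{v\in S}b_v+\sum_{u\in A}\max\{a_e: e\text{ joins }u\text{ to }A'\}\Big\}.$$

**Lemma A.1.** For every realization of the sample points, $\operatorname{rank}M_\alpha\le C2^{R(\alpha)}$.

*Proof.* Fix a cut. Write the integrals over the nodes of $S$ as a sum over at most $\prod_{v\in S}2^{b_v}$ choices of atoms.

For $u\in A$, consider the product of the factors $\psi_{e,a_e}$ on the edges from $u$ to $A'$. As a function of $x_u$, it is a piecewise polynomial of bounded degree on the finest of their dyadic grids. Expand it in a fixed basis of this space, which has dimension at most $C2^{\max a_e}$. The coefficients depend only on $x_{A'}$.

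Each resulting term is a function of $x_A$ times a function of $x_{A'}$. After integration it is a function of $x_i$ times a function of $x_\partial$. Counting the terms proves the lemma. □

### A.3 Cost versus Rank

Extend $\operatorname{cost}$ and $R$ to real vectors $\alpha\ge0$. For an escape path $P$, let $\mathbf 1_P$ be the indicator vector of its edges and interior nodes. Then $\operatorname{cost}(\mathbf 1_P)$ is the length of $P$ minus $1/2$, so it is at least $\theta$. Let $\operatorname{gap}(\alpha)$ be the $\ell_1$ distance from $\alpha$ to the union of the rays $\{\lambda\mathbf 1_P:\lambda\ge0\}$.

**Lemma A.2.** There is $\eta=\eta(\Delta,\mathcal S,\Lambda)>0$ such that

$$\operatorname{cost}(\alpha)\ge\theta R(\alpha)+2\eta\operatorname{gap}(\alpha)\qquad\text{for all }\alpha\ge0.$$

*Proof.* Regard $\alpha$ as a system of edge and node capacities. Suppose a set of edges and a set $S\subset U^\circ$ together block all escape paths. Let $A$ be the set of nodes still reachable from $i$. This defines a cut in which every edge from $A$ to $A'$ is blocked. So the blocking set has capacity at least $R(\alpha)$. By the max-flow min-cut theorem, there are weights $\lambda_P>0$ on some escape paths with

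$$\sum_P\lambda_P\mathbf 1_P\le\alpha,\qquad\sum_P\lambda_P\ge R(\alpha).$$

Therefore $\operatorname{cost}(\alpha)\ge\theta R(\alpha)$.

Suppose equality holds. Since all coefficients of the cost are positive, $\alpha=\sum\lambda_P\mathbf 1_P$ and $R(\alpha)=\sum\lambda_P$. Assume that at least two paths occur. Let $A$ be the node set of the longest initial segment common to all of them, let $u$ be its last node, and take $S=\varnothing$. The paths are simple, so each leaves $A$ exactly once, through an edge at $u$. At least two such edges are used, and their capacities sum to $\sum\lambda_P$. This cut pays only for the largest of them. Thus $R(\alpha)<\sum\lambda_P$, a contradiction. Equality therefore forces $\operatorname{gap}(\alpha)=0$.

The orthant is a finite union of polyhedral cones on each of which $\operatorname{cost}-\theta R$ is linear. In one such cone, the zero set of this function is convex and is contained in finitely many rays. So it lies in a single ray $\{\lambda\mathbf 1_P\}$, and the function is positive at every generator off that ray. Writing $\alpha$ as a nonnegative combination of generators gives $\operatorname{gap}(\alpha)\le C(\operatorname{cost}(\alpha)-\theta R(\alpha))$.

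For given $\Delta,\mathcal S,\Lambda$ there are only finitely many networks and values of $\theta$, so the constant is uniform. □

### A.4 Summation

For integers $t,u\ge0$, let $\mathcal A_{t,u}$ be the set of integer vectors $\alpha\ge0$ with

$$\lfloor\operatorname{cost}(\alpha)-\eta\operatorname{gap}(\alpha)\rfloor=t,\qquad\lfloor\operatorname{gap}(\alpha)\rfloor=u .$$

By Lemma A.2 these sets partition the indices, and on $\mathcal A_{t,u}$,

$$\operatorname{cost}(\alpha)\ge t+\eta u,\qquad R(\alpha)\le(t+1-\eta u)/\theta .$$

Each $\alpha\in\mathcal A_{t,u}$ is within $u+1$ of a point $\lambda\mathbf 1_P$ whose cost is $t+O(1+u)$. It is therefore within $C(1+u)$ of one of the boundedly many points $t\mathbf 1_P/\operatorname{cost}(\mathbf 1_P)$. Hence $|\mathcal A_{t,u}|\le C(1+u)^C$, uniformly in $t$.

Let $M^{(T)}$ be the sum of the terms $M_\alpha$ with $t<T$. Lemma A.1 and (A.3) give

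$$\operatorname{rank}M^{(T)}\le C\sum_{t<T}\sum_{u\ge0}(1+u)^C2^{(t-\eta u)/\theta}\le C2^{T/\theta},$$

$$\mathbb E\|M-M^{(T)}\|_{\rm HS}\le C\sum_{t\ge T}\sum_{u\ge0}(1+u)^C2^{-t-\eta u}\le C2^{-T}.$$

Some realization of the sample points attains the second bound. It follows that $\tau_k(M)\le Ck^{-\theta}$, and so $\sigma_{2k}(M)\le\tau_k(M)/\sqrt k\le Ck^{-\theta-1/2}$. With (A.1), this proves part (i). □

## B Proof of Theorem 2.6(ii)

We follow one path and show, edge by edge, that the rest of the graph cannot cancel its contribution.

### B.1 A Random Matrix Lemma

We use two published results.

- **Row selection** (Guruswami and Sinop, 2012, Theorem 1.1). A real matrix $A$ with at least $2q$ rows has $2q$ rows such that the squared distances of all rows to their span sum to at most $\frac{2q+1}{q+1}\tau_q(A)^2$.
- **Small balls** (Rudelson and Vershynin, 2013, Corollary 2.4, attributed there to Latała et al.). For a fixed matrix $A\ne0$, a fixed vector $y$ and a vector $\varepsilon$ of independent uniform signs,
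$$\mathbb P\big(\|A\varepsilon-y\|<\tfrac12\|A\|_{\rm HS}\big)\le2\exp\big(-c_0\|A\|^2_{\rm HS}/\|A\|^2\big),$$
where $c_0>0$ is an absolute constant.

**Lemma B.1.** Let $m\ge4q$ and $t>0$. For $1\le a\le m$, let $u_a=w_a+V_a\varepsilon_a$, where $w_a$ and $V_a$ are fixed, $\tau_{3q}(V_a)\ge t$, and all entries of the vectors $\varepsilon_a$ are independent uniform signs. Then the matrix $U$ with rows $u_a$ satisfies

$$\mathbb P\big(\tau_q(U)<t\sqrt m/6\big)\le4^m(2e^{-c_0q})^{m/4}.$$

*Proof.* We may assume $2e^{-c_0q}\le1$. Fix a subspace $H$ of dimension at most $2q$, and let $\Pi$ be the projection onto $H^\perp$. Then $\tau_q(\Pi V_a)\ge t$. Choose a contraction $D$ such that $A=D\Pi V_a$ has singular values $\min\{\sigma_k(\Pi V_a),\sigma_q(\Pi V_a)\}$. Then $\|A\|_{\rm HS}\ge t$ and $\|A\|_{\rm HS}^2\ge q\|A\|^2$. Since $\|\Pi u_a\|\ge\|A\varepsilon_a+D\Pi w_a\|$, the small-ball inequality gives

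$$\mathbb P(\|\Pi u_a\|<t/2)\le2e^{-c_0q}.$$

Now fix $2q$ rows, condition on them, and let $H$ be their span. The other rows are independent. The probability that at least $m/4$ of them have distance less than $t/2$ from $H$ is at most $2^m(2e^{-c_0q})^{m/4}$.

Take a union bound over the choice of the $2q$ rows. Outside an event of the stated probability, every choice leaves at least $m-2q-m/4\ge m/4$ rows at distance at least $t/2$ from its span. Row selection then gives $2\tau_q(U)^2\ge mt^2/16$. □

### B.2 Propagation along a Path

For $0<\kappa\le1$, call a partition of $[0,1]$ into $K$ intervals *$\kappa$-regular* if their lengths lie in $[\kappa/K,1/(\kappa K)]$. Given two such partitions $(I_a)$ and $(J_b)$, let $N_{ab}=\int_{I_a\times J_b}p_{ij}$. Up to bounded diagonal factors, $KN$ is the compression of $p_{ij}$ to step functions. Hence

$$\sigma_k(KN)\le C\rho_k(i,j) \tag{B.1}$$

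on the event $\mathcal B$ that all potentials are bounded by $B$. In this appendix, constants may also depend on $\kappa$.

**Proposition B.2.** Suppose Assumption 2.2 holds. Let $i=v_0,\dots,v_r=j$ be a simple path of length $L$. Fix two $\kappa$-regular partitions with $K\ge C$, and put $q=\lfloor K/(4\cdot3^r)\rfloor$. Then

$$\mathbb P\big(\mathcal B\text{ and }\sigma_q(KN)<cK^{-L}\big)\le Ce^{-cK^2}.$$

*Proof.* Number the edges of the path $1,\dots,r$, and write $x_t$ for the variable at $v_t$.

*Step 1: isolating the signs.* Choose $m$ with $2K/\kappa\le2^m<4K/\kappa$. For each $0\le t\le r$, select $K$ distinct dyadic intervals $D^t_1,\dots,D^t_K$ of length $2^{-m}$, with $D^0_a\subset I_a$ and $D^r_b\subset J_b$.

Represent the path potentials as in Assumption 2.2 at level $m$. Let $\varphi^t_{ab}$ be the bump on $D^{t-1}_a\times D^t_b$, and write its coefficient as $\xi^t_{ab}=\varepsilon^t_{ab}|\xi^t_{ab}|$. Condition on everything except these $rK^2$ signs, which remain independent and uniform. Then

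$$f_t=g_t+\sum_{a,b}\varepsilon^t_{ab}h^t_{ab},\qquad h^t_{ab}=2^{-ms_t}|\xi^t_{ab}|\varphi^t_{ab},$$

with $g_t$ fixed. The bumps have disjoint supports, so $\psi_t$ is exactly affine in the signs:

$$\psi_t=\psi_t^0+\sum_{a,b}\varepsilon^t_{ab}\chi^t_{ab},\qquad \psi_t^0=e^{g_t}\prod_{a,b}\cosh h^t_{ab},\qquad\chi^t_{ab}=e^{g_t}\sinh h^t_{ab}.$$

Let $W(x_0,\dots,x_r)$ be the density of the path variables in the model with the $r$ path potentials removed. It does not depend on the signs. The true density of these variables is $Z^{-1}W\prod_t\psi_t$, and $Z\le e^{rB}$ on $\mathcal B$.

On $\mathcal B$ we also have

$$W\ge c,\qquad\chi^t_{ab}\ge cK^{-s_t}\varphi^t_{ab}\quad\text{whenever }|\xi^t_{ab}|\ge\gamma. \tag{B.2}$$

The first bound is (2.2). The second follows from $\chi=e^{g+h}(1-e^{-2h})/2$, since $g+h\ge f\ge-B$ on the support of the bump. The inequalities (B.2) do not involve the signs. We may therefore assume them without changing the law of the signs.

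*Step 2: discarding small coefficients.* Call $a$ *good for edge $t$* if $|\xi^t_{ab}|\ge\gamma$ for at least $3K/4$ values of $b$. By Hoeffding's inequality, each $a$ fails to be good with probability at most $e^{-cK}$, independently of the others. So, outside an event of probability at most $r2^Ke^{-cK^2/4}$, every edge has at least $3K/4$ good indices. This event does not involve the signs either, and we discard it.

Call $(a_0,\dots,a_t)$ *admissible* if

- $|\xi^l_{a_{l-1}a_l}|\ge\gamma$ for $1\le l\le t$, and
- $a_l$ is good for edge $l+1$ for $0\le l\le\min\{t,r-1\}$.

The empty sequence is admissible. Every admissible sequence with at most $r$ entries has at least $K/2$ admissible extensions by one entry.

*Step 3: a recursion.* Let $u(a_0,\dots,a_t)\in\mathbb R^K$ have $b$-th coordinate

$$\int\mathbf 1_{I_{a_0}}(x_0)\,\mathbf 1_{J_b}(x_r)\,W\prod_{l\le t}\chi^l_{a_{l-1}a_l}\prod_{l>t}\psi_l\ dx_0\cdots dx_r .$$

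In particular, $u(a_0)$ is row $a_0$ of $ZN$. The integrand vanishes when $x_t\in D^t_a$ for some $a\ne a_t$. For $t<r$, expanding $\psi_{t+1}$ therefore gives

$$u(a_0,\dots,a_t)=w(a_0,\dots,a_t)+\sum_b\varepsilon^{t+1}_{a_tb}\,u(a_0,\dots,a_t,b). \tag{B.3}$$

The vectors $w$ and $u$ on the right depend only on the signs of edges $t+2,\dots,r$.

*Step 4: induction.* For an admissible sequence $\boldsymbol a$ with $t\le r$ entries, let $U(\boldsymbol a)$ be the matrix whose rows are the vectors $u$ of its admissible extensions. Put $\omega=K^{-(r+1)-\sum_ts_t}$. We claim that, outside an event of probability at most $Ce^{-cK^2}$,

$$\tau_{3^tq}(U(\boldsymbol a))\ge c\,K^{(r-t+1)/2}\omega\qquad\text{for all such }\boldsymbol a. \tag{B.4}$$

Let $t=r$. The vector $u(a_0,\dots,a_r)$ is supported on coordinate $a_r$, where its value is at least $c\omega$ by (B.2). So $U(\boldsymbol a)$ has at least $K/2$ orthogonal rows of norm at least $c\omega$. Since $3^rq\le K/4$, (B.4) follows.

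Suppose (B.4) holds for sequences with $t+1$ entries. This event depends only on the signs of edges $t+2,\dots,r$. Condition on those signs, fix $\boldsymbol a$ with $t$ entries, and condition also on the signs in (B.3) that belong to inadmissible extensions. Different rows of $U(\boldsymbol a)$ use disjoint sets of signs, and there are at least $K/2\ge4\cdot3^tq$ rows. Lemma B.1, with $3^tq$ in place of $q$, gives (B.4) for $\boldsymbol a$ with failure probability at most $4^K(2e^{-c_0q})^{K/8}$. A union bound over at most $K^t$ sequences completes the induction.

For the empty sequence, $U(\boldsymbol a)$ is a submatrix of $ZN$. Since $L=\sum_ts_t+r/2$, we obtain $\tau_q(N)\ge cK^{-L-1/2}$ on $\mathcal B$. The matrix $N$ has only $K$ singular values, so $\sigma_q(KN)\ge\sqrt K\,\tau_q(N)\ge cK^{-L}$. □

### B.3 Completion of the Proof

Apply Proposition B.2 to a path of length $L(i,j)$ and to uniform partitions with $K=4\cdot3^rk$. By (B.1) and the Borel–Cantelli lemma, almost surely on $\mathcal B$ we have $\rho_k(i,j)\ge ck^{-L(i,j)}$ for all large $k$. The events $\mathcal B$ exhaust the probability space as $B$ runs through the integers. □

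## C Proof of Theorem 3.1

*The bins.* Given the potentials, the probability of a bin is a sum of $n/(2K)+O(1)$ consecutive spacings of $n/2$ uniform points. By the binomial Chernoff bound, it lies in $[1/(2K),2/K]$ except with probability $Ce^{-cn/K}$. Since $n\ge K^3$, (2.2) shows that all $d$ partitions are $\kappa$-regular for a constant $\kappa$, except with probability $Cde^{-cK^2}$.

*The population table.* Fix an observed pair, and let $N$ be its table of true probabilities for these bins. By (B.1) and Theorem 2.6(i) with cutoff $2\Lambda$,

$$\sigma_q(KN)\le CK^{-\min\{L(i,j),2\Lambda\}}. \tag{C.1}$$

If $L(i,j)\le\Lambda$, a shortest path has $r<2\Lambda$ edges, so $3q\le\lfloor K/(4\cdot3^r)\rfloor$. The bins depend on the potentials, so we need a bound that is uniform over partitions. Apply Proposition B.2 to all pairs of $(\kappa/2)$-regular partitions with endpoints on the grid of mesh $1/\lceil K^{\Lambda+2}\rceil$. There are $e^{O(K\log K)}$ such pairs, so the total failure probability is still at most $Ce^{-cK^2}$.

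Rounding the actual endpoints to the grid changes each entry of $KN$ by $O(K^{-\Lambda-2})$. It thus changes $KN$ by $O(K^{-\Lambda-1})$ in operator norm. Hence

$$\sigma_{3q}(KN)\ge cK^{-L(i,j)}. \tag{C.2}$$

*The sampling error.* Agrawal (2020, Theorem I.2) shows that the empirical law $\widehat P$ of $m$ samples from a law $P$ on $k$ points satisfies

$$\mathbb P\big(\mathrm{KL}(\widehat P\,\|\,P)\ge\epsilon\big)\le e^{-m\epsilon}\Big(\frac{e\epsilon m}{k-1}\Big)^{k-1}\qquad\text{for }\epsilon>\frac{k-1}m .$$

Condition on the potentials and the bins, and take $k=K^2$, $m=n/2$ and $\epsilon=4(k-1)/m$. Except with probability $e^{-(K^2-1)}$,

$$H^2:=\sum_{a,b}\Big(\sqrt{\widehat N_{ab}}-\sqrt{N_{ab}}\Big)^2\le\mathrm{KL}(\widehat N\,\|\,N)\le8K^2/n .$$

With entrywise operations, write $K(\widehat N-N)=E_1+E_2$, where

$$E_1=2K\sqrt N\big(\sqrt{\widehat N}-\sqrt N\big),\qquad E_2=K\big(\sqrt{\widehat N}-\sqrt N\big)^2 .$$

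Since $N_{ab}\le C/K^2$, we have $\|E_1\|_{\rm HS}\le CH$. The nuclear norm of $E_2$ is at most the sum of its entries, which is $KH^2$. As $q\ge cK$ and $n\ge K^3$,

$$\sigma_q(E_1+E_2)\le\sigma_{\lceil q/2\rceil}(E_1)+\sigma_{\lceil q/2\rceil}(E_2)\le\frac{CH}{\sqrt K}+CH^2\le C\sqrt{K/n}.$$

Finally,

$$\sigma_{3q}(KN)-\sigma_q(E_1+E_2)\le\widehat\rho_{ij}\le\sigma_q(KN)+\sigma_q(E_1+E_2).$$

Combining this with (C.1) and (C.2), and taking a union bound over pairs, proves the two inequalities of the theorem. The bound on $\widehat d_{ij}$ follows by taking logarithms. □

## D Proof of Theorem 3.3

Let $K=2^{m_0}$ be the least power of two with $K^{2r\ell+1}\ge n$. Form $\lfloor d/2\rfloor$ disjoint pairs of observed nodes. For each pair, choose independently and uniformly between two alternatives.

1. The pair is joined by a path of $r$ edges with hidden interior nodes. The node potentials are zero, and each edge has base potential $f^0=-\gamma\sum_{m<m_0}2^{-ms}\sum_{a,b}\varphi_{m,a,b}$.
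2. The two nodes are isolated. Their node potentials are the logarithms of the two endpoint marginal densities in an auxiliary draw of alternative 1.

Both alternatives satisfy Assumption 2.1 with a constant $B$ independent of $K$. Let $P_f$ be the law of the endpoints in alternative 1, given the perturbed potentials $f$. Let $Q_f$ be the product of its marginals. The data for the pair have law $\mathbb E_fP_f^{n}$ or $\mathbb E_fQ_f^{n}$.

We use concavity of the minimum and the inequality $\int\min(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). They show that the Bayes error for one pair satisfies

$$\epsilon\ge\tfrac14\,\mathbb E_f\exp\big(-n\,\mathrm{KL}(P_f\|Q_f)\big). \tag{D.1}$$

With probability at least $2^{-rK^2}$, all signs below level $m_0$ are positive and cancel $f^0$. Condition on this event. Each path potential then satisfies $\|f_t\|_\infty\le CK^{-s}$. A $2^m\times2^m$ matrix of independent signs has expected operator norm $O(2^{m/2})$. So, as an integral operator,

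$$\mathbb E\|f_t\|\le C\sum_{m\ge m_0}2^{-ms}\,2^{-m}\,2^{m/2}\le CK^{-\ell}.$$

We also have $|\psi_t-1-f_t|\le CK^{-2s}$ and $2s\ge\ell$. By Markov's inequality, with conditional probability at least $1/2$, all $r$ edges satisfy

$$\|\psi_t-1\|\le CK^{-\ell},\qquad\|\psi_t-1\|_{\rm HS}\le CK^{-s}.$$

Let $A_t$ be the conditional expectation operator across edge $t$, restricted to functions of mean zero. Its singular values are the canonical correlations $\rho_2,\rho_3,\dots$ of that edge. The normalized kernel of the edge is $\psi_t$ multiplied by bounded functions of each variable, and the constant kernel has rank one. Hence $\|A_t\|\le CK^{-\ell}$ and $\|A_t\|_{\rm HS}\le CK^{-s}$.

The path is a Markov chain, so

$$\mathrm{KL}(P_f\|Q_f)\le\chi^2(P_f\|Q_f)=\|A_1\cdots A_r\|_{\rm HS}^2\le CK^{-2s-2(r-1)\ell}=CK^{1-2r\ell}.$$

Since $n\le K^{2r\ell+1}$, (D.1) gives $\epsilon\ge e^{-CK^2}$. If $n\le c(\log d)^{r\ell+1/2}$ with $c$ small enough, then $\epsilon\ge d^{-1/2}$.

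The posterior factorizes over the pairs. Any estimator therefore classifies all of them correctly with probability at most $(1-\epsilon)^{\lfloor d/2\rfloor}\le\exp(-\lfloor d/2\rfloor/\sqrt d)$. This is an average over graphs, node potentials and base potentials, so the bound holds for some fixed choice of them. □

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* 66.

Anandkumar, A. and Valluvan, R. (2013). Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Ann. Statist.* 41.

Bento, J. and Montanari, A. (2009). Which graphical models are difficult to learn? *NIPS*.

Birman, M. Sh. and Solomyak, M. Z. (1977). Estimates of singular numbers of integral operators. *Russian Math. Surveys* 32.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.

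Bresler, G., Mossel, E. and Sly, A. (2013). Reconstruction of Markov random fields from samples: Some observations and algorithms. *SIAM J. Comput.* 42.

Choi, M. J., Tan, V. Y. F., Anandkumar, A. and Willsky, A. S. (2011). Learning latent tree graphical models. *J. Mach. Learn. Res.* 12.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14.

Cui, S. X., Freedman, M. H., Sattath, O., Stong, R. and Minton, G. (2016). Quantum max-flow/min-cut. *J. Math. Phys.* 57.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* 38.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. *SODA*.

Haji-Ali, A.-L., Nobile, F. and Tempone, R. (2016). Multi-index Monte Carlo: When sparsity meets sampling. *Numer. Math.* 132.

Hastings, M. B. (2017). The asymptotics of quantum max-flow min-cut. *Comm. Math. Phys.* 351.

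Kwon, H. K., Kang, M., Chae, M. and Wang, W. (2026). Nonparametric undirected graphical model selection using diffusion models. arXiv:2606.08468.

Lake, J. A. (1994). Reconstructing evolutionary trees from DNA and protein sequences: Paralinear distances. *Proc. Natl. Acad. Sci. USA* 91.

Lancaster, H. O. (1958). The structure of bivariate distributions. *Ann. Math. Statist.* 29.

Liu, H., Xu, M., Gu, H., Gupta, A., Lafferty, J. and Wasserman, L. (2011). Forest density estimation. *J. Mach. Learn. Res.* 12.

Lu, J. and Liu, H. (2015). Graphical Fermat's principle and triangle-free graph estimation. arXiv:1504.06026.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

Song, L., Parikh, A. P. and Xing, E. P. (2011). Kernel embeddings of latent tree graphical models. *NIPS*.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51.

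Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
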